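# The 3/2 Exponent of Exact Pinwheel Scheduling: Pareto Surfaces and ETH Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinwheel Scheduling asks for a perpetual single-machine schedule in which task $i$ recurs at least every $a_i$ days; in the *exact* variant it must recur precisely every $a_i$ days. The two problems coincide on *dense* instances, those with $\sum_i 1/a_i=1$. Gąsieniec, Smith and Wild showed that a finite list of schedules, a Pareto surface, solves all schedulable instances with $k$ tasks, and deduced fixed-parameter tractability. We determine how far such results can go for exact frequencies. We prove that (1) the shortest list of start-day vectors solving all exactly schedulable instances has size $2^{\Theta(k^{3/2}\sqrt{\log k})}$, and the exact variant can be decided within such a time bound. Assuming the Exponential Time Hypothesis (ETH), we prove for every $\varepsilon>0$ that (2) the exact variant cannot be decided in time $2^{O(k^{3/2-\varepsilon})}$, and (3) dense instances, for which time $2^{O(k\log k)}$ suffices, cannot be decided in time $2^{O(k/\log^{2+\varepsilon}k)}$. Time bounds omit factors polynomial in the input length.

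## 1 Introduction

A Pinwheel Scheduling instance is a list $A=(a_1,\dots,a_k)$ of positive integer *frequencies*. It is *schedulable* if we can run at most one task per day so that task $i$ appears in every window of $a_i$ days. It is *exactly schedulable* if there is a *start vector* $r\in\mathbb Z^k$ for which the classes $r_i+a_i\mathbb Z$ are pairwise disjoint; we then say that $r$ *solves* $A$. For example, $(0,1,2)$ solves $(6,10,15)$, while $(4,6,10)$ is schedulable but not exactly schedulable.

The *density* of $A$ is $\sum_i 1/a_i$, and $A$ is *dense* if this equals $1$. A dense instance is schedulable if and only if it is exactly schedulable (see [13, Lemma 2.2]).

Gąsieniec, Smith and Wild [7] proved that finitely many schedules solve all schedulable instances with $k$ tasks. They concluded that Pinwheel Scheduling can be decided in time $f(k)$ plus the time to read the input. How short can such a list be, and how slowly can $f$ grow? We answer these questions for exact frequencies. Throughout, running times omit factors polynomial in the input length.

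An exact schedule determines its frequencies, so no finite list of schedules can serve all instances. We show that a finite list of *start vectors* can, and that the shortest one has size $2^{\Theta(k^{3/2}\sqrt{\log k})}$ (Theorem 3.1). This result is unconditional. Its proof also gives a deterministic algorithm with running time $2^{O(k^{3/2}\sqrt{\log k})}$ (Theorem 3.2).

An algorithm need not work through a list, so one might hope to be much faster. Our main lower bound says that, under ETH, the exponent $3/2$ is optimal for *all* algorithms (Theorem 4.1). We encode 3-colourability of a sparse $n$-vertex graph with only $O(n^{2/3+\delta})$ tasks, for any $\delta>0$.

On dense instances the exponent drops to $1$. A simple search takes time $2^{O(k\log k)}$, and under ETH this is optimal up to a polylogarithmic factor in the exponent (Theorem 5.1). The lower bound applies directly to the function $f$ of [7]. It holds even for polynomially bounded frequencies, and even if every schedulable input is promised to arise from the instance $(1)$ by the unfolding operation of [7].

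**Outline.** After a review of related work, Section 2 sets up notation and two basic tools. Section 3 treats the Pareto surface and the algorithm. Sections 4 and 5 construct the hard exact and hard dense instances, and Section 6 lists open questions. Appendix A supplies proofs of two known combinatorial lemmas.

### 1.1 Related Work

Pinwheel Scheduling is due to Holte et al. [8]. The $5/6$-density conjecture that motivated [7] has since been proved by Kawamura [11], and Fotakis et al. [6] have shown the general problem to be PSPACE-complete. Kobayashi and Lin [12] give fixed-parameter algorithms for several variants. Our concern is the dependence on $k$, and we do not claim fixed-parameter tractability itself as new.

The exact variant, also called Periodic Maintenance, is NP-complete [15, 3]. The colouring reduction of Bar-Noy et al. [3] uses one task per vertex, and so excludes time $2^{o(k)}$ under ETH. We know of no stronger earlier lower bound, and of no earlier algorithm with exponent $k^{3/2+o(1)}$.

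For dense instances, Kleinberg and Mishra [14] proved NP-hardness, and Kobayashi, Lin and Swernofsky [13] proved strong NP-hardness. The latter reduction turns an input of size $n$ into $O(n^4\log^3 n)$ tasks, which supports a lower bound with exponent about $k^{1/4}$. Ours uses $o(n\log^{2+\varepsilon}n)$ tasks. We borrow two devices from these works: coprime markers that force tasks into different residue classes [15, 13], and fillers whose frequencies form divisibility chains [14].

The exponent $3/2$ also occurs in the count of minimal covering systems by Balister et al. [2]. The reason is the same as here: making use of a prime $p$ costs about $p$ classes. Section 4 relies on the graphs of Alon, Moitra and Sudakov [1]. Using induced matchings to share a channel goes back to Birk, Linial and Meshulam [4], and grouping the vertices of a sparse colouring instance is a technique of Cygan et al. [5].

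## 2 Preliminaries

Logarithms are binary, and we assume $k\ge3$. We use Chebyshev's estimates: there are $\pi(Y)=O(Y/\log Y)$ primes up to $Y$, their product is $2^{\Omega(Y)}$, and the $j$th prime is $O(j\log j)$. By the Chinese Remainder Theorem (CRT), $r$ solves $A$ if and only if
$$r_i\not\equiv r_j \pmod{\gcd(a_i,a_j)}\qquad\text{for all } i\ne j. \tag{1}$$

We use ETH only through the following consequence.

**Fact 2.1 ([9]; see also [5]).** *Under ETH, 3-colourability of $n$-vertex graphs of maximum degree at most $4$ cannot be decided in time $2^{o(n)}$.*

### 2.1 Digit Tables

Call a pair of tasks *free* if $\gcd(a_i,a_j)$ has a prime factor $q\ge k$. A *position* is a pair $(p,e)$ with $p<k$ prime and $1\le e\le k-1$. Tasks $i$ and $j$ *share* it if $p^e\mid\gcd(a_i,a_j)$.

A *table* $x$ assigns a digit $x(i,p,e)\in\{0,\dots,p-1\}$ to every *cell* $(i,p,e)$. It *separates* $i$ and $j$ at $(p,e)$ if they share this position and their digits there differ. It is *valid* if every non-free pair is separated somewhere. A nonnegative vector $r$ *matches* $x$ if $x(i,p,e)$ is always the $e$th least significant base-$p$ digit of $r_i$.

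**Lemma 2.2 (Capping).** *$A$ is exactly schedulable if and only if it has a valid table. A vector $r$ that matches a valid table solves $A$, provided that for every free pair some prime factor $q\ge k$ of $\gcd(a_i,a_j)$ does not divide $r_i-r_j$.*

*Proof.* The second claim follows from (1). To obtain such an $r$ from a valid table, let $W$ be $\prod_i a_i$ with all prime factors below $k$ removed. By CRT we can match the table and also have $r_i\equiv i\pmod W$.

Conversely, let $r\ge0$ solve $A$, and fix $p<k$. From the base-$p$ digits of $r_i$, keep only those at places where some $r_j$ *first* differs from $r_i$. At most $k-1$ digits remain; pad them with zeros. Suppose that $r_i$ and $r_j$ first differ at place $e$. They keep the same places before $e$, and both keep $e$. The new words therefore differ at a place no later than $\min(e,k-1)$. Doing this for all $p<k$ gives a valid table by (1). ∎

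Validity depends only on the *profile* of $A$, which consists of the set of free pairs and the exponents of the primes $p<k$ in each $a_i$, capped at $k-1$. The profile is computable in polynomial time and has $O(k^2+k\pi(k)\log k)=O(k^2)$ bits.

### 2.2 Markers and Conflicts

We specify exact instances by giving each task a set of primes, its *markers*, and declaring some pairs of tasks to *conflict*. As in [3], every non-conflicting pair receives a new prime of its own. The frequency of a task is the product of its markers and the primes of its pairs, and is therefore squarefree.

**Lemma 2.3 (Conflicts).** *A choice of residues for each task modulo its markers extends to a solution if and only if every conflicting pair differs modulo a common marker.*

*Proof.* The gcd of a conflicting pair is the product of its common markers. Any other pair can be given residues $0$ and $1$ modulo its own prime. Now apply (1) and CRT. ∎

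A *palette* for a prime $p$ consists of $p$ pairwise conflicting tasks $R_{p,0},\dots,R_{p,p-1}$ whose only marker is $p$. In a solution they take all residues modulo $p$. A task with marker $p$ has *$p$-colour* $c$ if it agrees with $R_{p,c}$ modulo $p$. A conflict with $R_{p,c}$ forbids exactly this colour.

## 3 The Exact Pareto Surface

Call a set of start vectors *complete* if every exactly schedulable instance with $k$ tasks is solved by one of its members. An inclusion-minimal complete set is the counterpart of a Pareto surface in [7].

**Theorem 3.1 (Size of exact Pareto surfaces).** *For every $k$ there is a finite complete set, and the least size of such a set is $2^{\Theta(k^{3/2}\sqrt{\log k})}$.*

The same analysis gives an algorithm.

**Theorem 3.2 (Running time).** *Exact schedulability can be decided, and a solution found if one exists, in deterministic time $2^{O(k^{3/2}\sqrt{\log k})}$.*

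**Remark 3.3 (Compression size).** The $O(k^2)$-bit kernel of [7] is conditional on their Kernel Conjecture. For exact frequencies, the profile is an unconditional compression of this size. Its exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Indeed, unless this inclusion holds, 4-colourability of $k$-vertex graphs has no polynomial-time compression to $O(k^{2-\varepsilon})$ bits [10]. It reduces to $k$ tasks whose frequencies are $4$ times a product of private odd primes for the non-edges.

### 3.1 The Lower Bound

Let $Y=c\sqrt{k\log k}$, with $c>0$ small enough that $\sum_{p\le Y}p\le Y\pi(Y)\le k/2$ for large $k$. Create a palette for every prime $p\le Y$. Give all these primes as markers to each of the remaining tasks, of which there are at least $k/2$.

Choose any colour $\varphi(i,p)\in\{0,\dots,p-1\}$ for each remaining task $i$ and each prime $p\le Y$. Let $i$ conflict with every task of the $p$-palette except $R_{p,\varphi(i,p)}$. By Lemma 2.3 the resulting instance is exactly schedulable, and in every solution task $i$ has $p$-colour $\varphi(i,p)$.

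A start vector thus solves at most one of these instances. Their number is at least
$$\Bigl(\prod_{p\le Y}p\Bigr)^{k/2}=2^{\Omega(k^{3/2}\sqrt{\log k})},$$
which proves the lower bound of Theorem 3.1. Allowing the entries of a vector to be permuted saves at most a factor $k!$, so the bound also holds if instances are sorted, as in [7].

### 3.2 Sketches

From now on let $Y=\sqrt{k\log k}$. Call a prime *small* if $p\le Y$ and *medium* if $Y<p<k$. The *$p$-word* of task $i$ is $x(i,p,1)\cdots x(i,p,k-1)$.

**Lemma 3.4 (Normal form).** *For each prime $p<k$ we can list, in time $k^{O(k)}$, a set $T_p$ of at most $k^{3k}$ tuples with the following property. The $p$-words of any valid table can be replaced by a tuple from $T_p$ without losing validity.*

*Proof.* View the words as leaves of the complete $p$-ary trie. Whether a pair is separated at some position with prime $p$ depends only on the length of its common prefix. Hence automorphisms of the trie preserve validity.

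First map word $1$ to the zero word, and then treat $i=2,\dots,k$ in turn. Let word $j$, $j<i$, have the longest common prefix with word $i$, of length $\ell$. If $\ell=k-1$, the two words are equal. Otherwise the subtrie below the first $\ell+1$ digits of word $i$ contains no earlier word. An automorphism of that subtrie makes the remaining digits of word $i$ zero. In either case word $i$ is described by $j$, $\ell$ and at most one digit. ∎

A *sketch* is a partial table. It consists of a tuple from $T_p$ for each small prime, together with at most $2k^2/Y$ cells of medium primes and their digits. There are at most $k^4$ choices of a cell and a digit, so the number of sketches is at most
$$k^{3k\pi(Y)}(k^4+1)^{2k^2/Y}=2^{O(kY)}. \tag{2}$$

Suppose that $A$ has a valid table $x$. We may assume that its $p$-words form a tuple of $T_p$ for every small $p$. Consider the non-free pairs that $x$ does not separate at a small prime. Assign each to one medium position $(p,e)$ where $x$ separates it, and let $G_{p,e}$ be the graph of the pairs assigned to $(p,e)$.

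The *degree* of a medium cell $(i,p,e)$ is the degree of $i$ in $G_{p,e}$. The cell is *heavy* if its degree is at least $p/2$, and *light* otherwise. All degrees sum to less than $k^2$, so there are at most $2k^2/Y$ heavy cells. The words of the small primes and the heavy cells therefore form a sketch, which we call the *sketch of $x$*.

### 3.3 Constructing the Surface

We now prove the upper bound of Theorem 3.1. Draw a random table by choosing a uniform tuple from $T_p$ for each small prime and a uniform digit for each medium cell, all independently.

Fix a profile with a valid table $x$ as above. The random table agrees with the sketch of $x$ with probability at least $k^{-3k\pi(Y)-2k^2/Y}$. Condition on this event and reveal the light cells one at a time. A light cell of degree $h$ differs from all its already determined neighbours in $G_{p,e}$ with probability at least
$$1-h/p\ \ge\ 4^{-h/p}\ \ge\ 4^{-h/Y},$$
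since $h/p\le1/2$. So all light cells succeed with probability at least $4^{-k^2/Y}$. The table is then valid, because edges between two heavy cells are separated as in $x$.

The overall success probability is therefore at least some $\theta=2^{-O(kY)}$. There are $2^{O(k^2)}$ profiles. By a union bound, some collection of $O(k^2/\theta)$ tables contains a valid table for every profile that has one.

It remains to handle the infinitely many primes $q\ge k$. Say that $q$ *spoils* a vector if it divides the difference of two entries. A vector with distinct entries is spoiled by only finitely many primes. For each table in the collection, we successively construct $\binom k2+1$ matching vectors with distinct entries. At each step we use CRT to require $r_i\equiv i\pmod q$ for every $q\ge k$ that spoils an earlier vector. Each $q\ge k$ then spoils at most one of these vectors.

Given an exactly schedulable $A$, take a valid table from the collection and one common prime factor $q\ge k$ for each free pair. These at most $\binom k2$ primes leave one vector of the table unspoiled. That vector solves $A$ by Lemma 2.2. We have obtained a complete set of size $O(k^4/\theta)=2^{O(kY)}$. ∎

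### 3.4 Completing a Sketch

*Proof of Theorem 3.2.* We try every sketch. For each non-free pair that the sketch does not already separate, we seek an *owner*. A medium cell $(i,p,e)$ outside the sketch may own the pair $\{i,j\}$ if

- $i$ and $j$ share $(p,e)$, and
- $(j,p,e)$ is in the sketch or $j<i$.

Each cell $(i,p,e)$ may own at most $p-1$ pairs. Finding owners for all pairs is a bipartite matching problem with capacities, and takes polynomial time.

If owners exist, fill the remaining cells in order of increasing $i$. A cell must avoid at most $p-1$ digits, all of them already determined. This yields a valid table, and the proof of Lemma 2.2 turns it into a solution.

Conversely, suppose that $A$ has a valid table $x$, and consider the sketch of $x$. Each remaining pair is an edge of some $G_{p,e}$ with a light endpoint. Let that endpoint own it, taking the larger task index if both are light. Every cell then owns fewer than $p/2$ pairs, so owners exist. The running time follows from (2). ∎

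## 4 Engineering Hard Exact Instances

The tasks in Section 3.1 each store about $\sqrt k$ digits, but they do not interact with one another. The obstacle is that a conflict between two tasks with many common markers is very easy to satisfy. We need large marker sets that meet in a *single* prime whenever their tasks conflict.

**Theorem 4.1 (The exponent 3/2 is optimal).** *For every fixed $\delta>0$, 3-colourability of $n$-vertex graphs of maximum degree at most $4$ reduces in polynomial time to exact schedulability with $O(n^{2/3+\delta})$ tasks and squarefree frequencies. Hence, under ETH, exact schedulability cannot be decided in time $2^{O(k^{3/2-\varepsilon})}$ for any $\varepsilon>0$.*

### 4.1 Induced Matchings

A matching is *induced* if its edges are the only edges of the graph among its endpoints. The following lemma is proved in Appendix A.

**Lemma 4.2 (after Alon, Moitra and Sudakov [1]).** *Let $L\ge3$ and $d\ge32L^4$ be integers, and put $w=L^d$. In time polynomial in $w$ we can construct a graph $\Gamma$ on $w$ vertices and a partition of its edges into at most $18^dw$ induced matchings. At least $w/2$ vertices of $\Gamma$ are* good, *that is, adjacent to all but at most $w/16$ of the vertices.*

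Fix $L\ge3$ with $L^\delta\ge18$. Let $G$ be the input graph, and take the least $d$ for which $w=L^d$ satisfies $w^3\ge n$. We may assume that $n$ is large enough for Lemma 4.2 to apply. Then $w\le Ln^{1/3}$, and the number of matchings is $D\le w^{1+\delta}$. Label the matchings with the first $D$ odd primes. Each edge of $\Gamma$ inherits the label of its matching.

### 4.2 Packing Vertices into Rows

**Lemma 4.3 (Rows).** *In polynomial time we can give each vertex of $G$ a* type *in $V(\Gamma)$ and partition $V(G)$ into $O(w^2)$* rows, *each of a single type, such that:*

*(a) adjacent vertices have adjacent types, so each edge of $G$ inherits a label;*

*(b) the edges incident with any one row have pairwise distinct labels.*

*Proof.* We assign good types greedily and maintain four conditions:

1. Adjacent vertices have adjacent types.
2. Vertices with a common neighbour have different types.
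3. No type is used more than $16w^2$ times.
4. No two types are joined by more than $4096w$ edges of $G$.

Consider the next vertex. Condition 1 excludes at most $4\cdot w/16$ types, Condition 2 at most $12$, and Condition 3 at most $n/(16w^2)\le w/16$.

For Condition 4, the neighbours placed so far have distinct types, so each count grows by at most one. The vertices of a type $u$ meet at most $64w^2$ edges. Hence at most $w/64$ types have reached the limit with $u$, and the four neighbours exclude at most $w/16$ types. In total at most $3w/8+12<w/2$ types are excluded, so a good type remains.

Next, keep two vertices of the same type in different rows whenever they have neighbours of the same type. By Condition 4, each vertex must be kept apart from fewer than $4\cdot4096w$ others. Greedy colouring gives $O(w)$ rows per type.

By this rule and Condition 2, the edges incident with a row of type $u$ lead to distinct types. They map to distinct edges of $\Gamma$ at $u$, which lie in distinct matchings. ∎

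### 4.3 The Instance

We use three kinds of task, in the language of Section 2.2.

1. **Palettes.** Each of the $D$ primes has a palette.
2. **Checkers.** For each two of these primes $p<q$ and each ordered pair of distinct $c,c'\in\{0,1,2\}$, there is a task with markers $p$ and $q$. It conflicts with every task of these two palettes except $R_{p,c}$ and $R_{q,c'}$.
3. **Rows.** Each row is a task, whose markers are the labels of its incident edges. It conflicts with
   - $R_{p,c}$, for each of its markers $p$ and all $c\ge3$;
   - the six checkers for $p$ and $q$, whenever $p$ and $q$ label two edges at the same vertex of the row;
   - every row to which it is joined by an edge of $G$.

*Proof of Theorem 4.1.* The construction takes polynomial time, and the number of tasks is
$$O(D^2\log D+w^2)=O(w^{2+2\delta}\log w)=O(n^{2/3+\delta}).$$

Suppose that $G$ has a proper colouring with colours $0,1,2$. Give $R_{p,c}$ the residue $c$, and give each checker its residues $c$ and $c'$. By Lemma 4.3(b), each marker $p$ of a row labels an edge at a unique vertex of that row. Use the colour of this vertex as the row's residue modulo $p$. Every conflicting pair now differs modulo a common marker, so the instance is exactly schedulable by Lemma 2.3.

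Conversely, take a solution. The palettes force each checker to have its two prescribed colours, and each row to have only colours in $\{0,1,2\}$. Suppose that $p$ and $q$ label two edges at one vertex. The six checkers then exclude all unequal pairs of a $p$-colour and a $q$-colour for its row. So every non-isolated vertex receives a well-defined colour.

Now consider an edge of $G$ with label $p$, joining rows of types $u$ and $v$. If $q$ is any common marker of these rows, then matching $q$ covers both $u$ and $v$. Since $uv$ is an edge of $\Gamma$ and the matching is induced, it contains $uv$. Thus $q=p$. The rows conflict, so their $p$-colours differ, and the colouring of $G$ is proper.

Finally, given $\varepsilon$, choose $\delta$ with $(2/3+\delta)(3/2-\varepsilon)<1$ and apply Fact 2.1. ∎

## 5 Engineering Hard Dense Instances

To *unfold* a task of frequency $a$ by $c$ is to replace it with $c$ tasks of frequency $ca$ [7]. This splits one residue class into $c$ classes. Every instance obtained from $(1)$ by repeated unfolding is therefore dense and schedulable; we call it an *unfolding of $(1)$*.

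**Theorem 5.1 (Dense instances).**

*(a) Schedulability of dense instances can be decided in time $2^{O(k\log k)}$.*

*(b) Under ETH, for every $\varepsilon>0$, it cannot be decided in time $2^{O(k/\log^{2+\varepsilon}k)}$. This holds even if all frequencies are at most $k^{c}$, for a constant $c=c(\varepsilon)$, and the input is either unschedulable or an unfolding of $(1)$.*

The classical reduction from exact to dense instances, recalled in [7], pads the input with possibly exponentially many tasks. Theorems 4.1 and 5.1(a) together show that some growth is unavoidable.

**Corollary 5.2 (Cost of padding).** *Under ETH, for every $\varepsilon>0$, no polynomial-time reduction maps exact instances with $k$ tasks to equivalent dense instances with $O(k^{3/2-\varepsilon})$ tasks.*

*Proof of Theorem 5.1(a).* Znám [16] proved that if $k$ residue classes partition $\mathbb Z$ and one has modulus $\prod p^{e_p}$, then $k\ge1+\sum e_p(p-1)$. As $p\le2^{p-1}$, we may reject any input with a frequency above $2^{k-1}$.

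In a solution, order the tasks by their first nonnegative day. Each then starts on the earliest nonnegative day left free by its predecessors. It suffices to try all $k!$ orders, scanning $2^{k-1}$ days for each and testing (1). ∎

For part (b), take a graph $G$ as in Fact 2.1 and introduce $m=3n$ Boolean variables $y_{v,c}$. Each vertex $v$ gives a *positive* clause $y_{v,0}\lor y_{v,1}\lor y_{v,2}$. Each edge $uv$ and colour $c$ give a *negative* clause $\lnot y_{u,c}\lor\lnot y_{v,c}$. This formula is satisfiable if and only if $G$ is 3-colourable. Each variable $y$ occurs in $\operatorname{occ}(y)\le5$ clauses.

### 5.1 Addresses

Giving each variable its own marker prime would be too expensive, so we address variables by products of small primes. Let $b$ be the least power of two that is at least $\max(64,\log^\varepsilon m)$, and let $t=\lceil 6\log m/\log b\rceil$. The next lemma is the greedy Gilbert–Varshamov construction; see Appendix A.

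**Lemma 5.3 (Addresses).** *In polynomial time we can give the variables addresses in $[b]^t$, any two of which agree in fewer than $t/3$ places.*

Let $p_{s,c}$, for $s\in[t]$ and $c\in[b]$, be the first $bt$ primes above $5$. For a word $\sigma=c_1\cdots c_s$ put
$$M(\sigma)=b^s\,p_{1,c_1}\cdots p_{s,c_s}.$$
We identify each variable with its address. For a clause $C$, let $M(C)$ be the least common multiple of the numbers $M(y)$ with $y\in C$.

If $M(y)$ divides $M(C)$, then in each place $y$ agrees with one of the at most three variables of $C$. It thus agrees with one of them in at least $t/3$ places. By Lemma 5.3,
$$M(y)\mid M(C)\iff y\in C. \tag{3}$$

### 5.2 The Instance

The instance has four kinds of task.

1. **Trie tasks.** Let $\sigma$ be a proper prefix of an address, of length $s-1\ge0$, and let $c\in[b]$. If $\sigma c$ is a prefix of an address, create $p_{s,c}-1$ tasks of frequency $M(\sigma c)$. Otherwise create one task of frequency $bM(\sigma)$. These tasks have *level* $s$, *parent* $\sigma$ and *letter* $c$.
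2. **Variable tasks.** Each variable $y$ has three tasks of frequency $6M(y)$.
3. **Clause tasks.** Each clause $C$ has one task, of frequency $10M(C)$ if $C$ is positive and $15M(C)$ if it is negative.
4. **Fillers.**
   - Each variable $y$ has $3(5-\operatorname{occ}(y))$ tasks of frequency $30M(y)$.
   - For each occurrence $y\in C$, write $M(C)/M(y)=q_1\cdots q_\ell$ as a product of $\ell\le2t$ primes. For each $j\le\ell$, create $3(q_j-1)$ tasks of frequency $30M(y)q_1\cdots q_j$.
   - Each clause $C$ has tasks of frequency $30M(C)$: six if it is positive and four if it is negative.

**Lemma 5.4 (Unfolding).** *The instance is dense. If the formula is satisfiable, the instance is an unfolding of $(1)$.*

*Proof.* Start from $(1)$, which is the frequency $M(\sigma)$ of the empty word. At each proper prefix $\sigma$ of length $s-1$, unfold $M(\sigma)$ by $b$, giving one copy per letter. Whenever $\sigma c$ is a prefix of an address, unfold copy $c$ by $p_{s,c}$ and continue with one of the results. This produces all trie tasks and one task $M(y)$ for each variable.

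Fix any truth assignment. If $y$ is true, unfold $M(y)$ into $M(y)\cdot(2,2)$ and then into $M(y)\cdot(6,6,6,2)$. If $y$ is false, unfold it into $M(y)\cdot(3,3,3)$ and then into $M(y)\cdot(6,6,6,6,3)$. Set aside the three variable tasks. The tasks that remain have frequencies $gM(y)$ with $g\in\{2,3,6\}$, and in both cases their values $6/g$ sum to $3$.

Treat each such task as follows. Unfold it by $5$. For each clause $C\ni y$, take one of the five copies and unfold by $q_1,\dots,q_\ell$ in turn, always continuing with one copy. This ends in a task of frequency $5gM(C)$, which we *offer* to $C$. Unfold all the copies left behind by $6/g$. Since the values $6/g$ sum to $3$, we obtain exactly the first two kinds of filler.

A true variable offers $10M(C)$ to its clause $C$. A false one offers $15M(C)$ and $30M(C)$. Either way, its offers unfold into three tasks of frequency $30M(C)$. So the offers to a positive clause have the density of nine such tasks, and those to a negative clause have the density of six. This equals the density of the clause task together with its fillers, so the instance is dense.

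If the assignment satisfies $C$, one offer has the frequency of the clause task. Keep it, and unfold the other offers into the fillers of $C$. ∎

**Lemma 5.5 (Forcing).** *If the instance is schedulable, the formula is satisfiable.*

*Proof.* The instance is dense, so we may identify its tasks with disjoint residue classes. We prove the following claim by induction on $s\le t$.

> There are classes $K_\sigma$ of modulus $M(\sigma)$, one for each address prefix $\sigma$ of length $s$, such that every task other than a trie task of level at most $s$ is contained in one of them.

For $s=0$ take $\mathbb Z$. Now suppose the claim holds for some $s<t$. A task contained in $K_\sigma$ has frequency divisible by $M(\sigma)$. Comparing prime factors shows that each trie task of level $s+1$ lies in the class of its own parent.

All tasks covered by the claim have frequencies divisible by $b^{s+1}$. Those in $K_\sigma$ therefore have frequencies divisible by $bM(\sigma)$. Each lies in one of the $b$ subclasses of $K_\sigma$ modulo $bM(\sigma)$.

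Two trie tasks with parent $\sigma$ and different letters have gcd $bM(\sigma)$, so by (1) they lie in different subclasses. There are $b$ letters and $b$ subclasses, so each letter occupies exactly one subclass. If $\sigma c$ is not a prefix, the task with letter $c$ fills its subclass. Otherwise the $p_{s+1,c}-1$ tasks with letter $c$ leave exactly one class of modulus $M(\sigma c)$, which we call $K_{\sigma c}$. This proves the claim.

Now take $s=t$. The three tasks of a variable $y$ lie in $K_y$. Rescale $K_y$ to $\mathbb Z$, so that they become three distinct classes modulo $6$. Set $y$ to true if these have the same parity, and to false otherwise.

By (3), the task of a clause $C$ lies in $K_y$ for some $y\in C$. After rescaling, its modulus is $2h$ if $C$ is positive and $3h$ if $C$ is negative, where $h=5M(C)/M(y)$ is coprime to $6$.

- If $C$ is positive, its task differs in parity from all three variable tasks by (1). So $y$ is true.
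- If $C$ is negative, its task differs from all three modulo $3$. Three distinct classes modulo $6$ of equal parity take every residue modulo $3$. So $y$ is false.

In both cases $y$ satisfies $C$. ∎

*Proof of Theorem 5.1(b).* For fixed $\varepsilon$ we have $t=O(\log m/\log\log m)$. The largest prime used is $P=O(bt\log(bt))=O(\log^{1+\varepsilon}m)$. There are $O(mt)$ address prefixes and at most $5m$ occurrences, so
$$m\le k=O(mtP)=O\!\left(\frac{m\log^{2+\varepsilon}m}{\log\log m}\right).$$
Every frequency is at most $30\,b^tP^{3t}=m^{O(1)}$, and the construction takes polynomial time.

By Lemmas 5.4 and 5.5, the instance is an unfolding of $(1)$ if $G$ is 3-colourable and is unschedulable otherwise. Since $k/\log^{2+\varepsilon}k=o(n)$, the claim follows from Fact 2.1. ∎

## 6 Conclusion

Exact Pinwheel Scheduling has finite Pareto surfaces of start vectors, and we have determined their least size up to a constant factor in the exponent. Under ETH, the optimal running time is $2^{k^{3/2\pm o(1)}}$ for exact instances and $2^{k^{1\pm o(1)}}$ for dense ones. The dense lower bound also applies to Pinwheel Scheduling at arbitrary density, but we claim no matching upper bound there.

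Two gaps remain. For exact instances, the reduction of Section 4 loses a factor $18^d$ in the number of induced matchings. Can an algorithm exploit the known limits on such decompositions to run faster than the size of the Pareto surface? For dense instances, a polylogarithmic factor separates our exponents, and we do not know whether time $2^{o(k)}$ is possible.

## Appendix A: Omitted Proofs from Sections 4 and 5

*Proof of Lemma 4.2.* We follow the geometric construction of [1]. The vertex set is $[L]^d$. For independent uniform points $u$ and $v$, the squared Euclidean distance $\|u-v\|^2$ has mean $\mu=d(L^2-1)/6>d$ and variance at most $dL^4$. Join $u$ and $v$ if
$$\mu-d\le\|u-v\|^2\le\mu+d.$$
There are no loops, since $\mu>d$. By Chebyshev's inequality, at most a fraction $L^4/d\le1/32$ of the ordered pairs are non-adjacent. By Markov's inequality, at least half the vertices are good.

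Call two points *close* if their squared distance is at most $2d$. The number of lattice points close to a given one, including itself, is at most
$$\sum_{z\in\mathbb Z^d}2^{2d-\|z\|^2}=\Bigl(4\sum_{j\in\mathbb Z}2^{-j^2}\Bigr)^d\le9^d.$$

Group the edges $uv$ by their sum $u+v$, which gives at most $2^dw$ groups. Two edges of a group *clash* if an endpoint of one is close to an endpoint of the other. Reflection in the common midpoint swaps the endpoints of every edge in the group. So an edge that clashes with $uv$ has an endpoint close to $u$, and it is determined by this endpoint. Each edge therefore clashes with fewer than $9^d$ others, and greedy colouring splits each group into at most $9^d$ clash-free classes.

Let $uv$ and $u'v'$ be distinct edges of one class. They do not clash, so they are disjoint. By the parallelogram law,
$$\|u-u'\|^2+\|u-v'\|^2=\tfrac12\bigl(\|u-v\|^2+\|u'-v'\|^2\bigr)\le\mu+d.$$
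Both terms on the left exceed $2d$, so both are less than $\mu-d$. Thus $u$ is adjacent to neither $u'$ nor $v'$, and the same holds for $v$. Every class is an induced matching. ∎

*Proof of Lemma 5.3.* A word of $[b]^t$ agrees in at least $t/3$ places with at most $2^tb^{2t/3}\le b^{5t/6}$ words, since $b\ge64$. Repeatedly pick a remaining word and delete all such words. This yields at least $b^{t/6}\ge m$ addresses. It takes polynomial time because $b^t\le bm^6$. ∎
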